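# NEAR-LINEAR ORDER MARGINALIZATION FOR TRAINING POLICIES ON INDEPENDENT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A policy that builds an independent set one vertex at a time is rewarded for the set, but its gradient also depends on the construction order. Shared Order Marginalization (SOM) removes part of this noise. For a solution with $L=2K$ vertices, it averages $K2^K$ orders using $O(M+K^2)$ operations and storage, where $M$ counts the graph's vertices and edges. On sparse graphs this cost is quadratic. We remove the quadratic term and enlarge the family. For every graph and all positive rates, we compute the SOM probability and all vertex derivatives to error $\varepsilon$ in $O(M\log^3(M/\varepsilon))$ operations. We compute them exactly in $\widetilde O(M+K\sqrt M)$ operations and $O(M)$ storage. At a further cost factor $O(k^24^k)$, the first algorithm averages at least $(k/e)^{L-k}$ orders, including all of SOM's. Superexponentially many orders can thus be averaged in near-linear time, and $(c\log L)^L$ orders in polynomial time for every constant $c$. The latter growth rate is optimal: under the nonuniform exponential time hypothesis, no family of $(\omega(\log L))^L$ orders can be evaluated to high precision in polynomial time on all graphs.

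## 1 INTRODUCTION

Neural policies for maximum weight independent set often predict one rate per vertex and then sample a solution greedily. Policy-gradient training multiplies the reward by the score of the sampled order (Williams, 1992). All orders of one solution earn the same reward, so a conditional average of their scores lowers variance without introducing bias (Kool et al., 2020).

SOM (Anonymous, 2026) computes one such average. It groups the order into $K$ pairs and sums over pair orientations and cyclic starts. Its main theorem evaluates this sum and its gradient in $O(n+m+K^2)$ operations on a graph with $n$ vertices and $m$ edges. To our knowledge, this is the best previous bound. The last term comes from a table indexed by start and block, and the authors report that sharing loses its advantage on their sparse stress test.

The obstacle is that the table enters the probability nonlinearly. Moving the start can change every denominator, so prefix sums do not yield the required products. The denominators may also span arbitrarily many scales, which obstructs a single low-degree approximation.

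We evaluate the products without forming the table. Each block contributes a function of one number, the mass deleted by later blocks. When the start moves, few of these functions change, and the arguments of the others only increase. An increase has a negligible effect on much larger arguments, and it lifts all smaller arguments to its own scale. Only logarithmically many scales therefore need recomputation, and each is handled by multipole expansions (Greengard & Rokhlin, 1987).

Our analysis gives a near-linear algorithm whose operation count does not depend on the rates. It also gives an exact algorithm that is never asymptotically slower than SOM and lowers the exponent from $2$ to $3/2$ on sparse graphs. Both apply to blocks larger than pairs, which can remove almost all order variation in cases where pairs remove almost none. A conditional lower bound shows that logarithmic blocks attain the largest possible growth rate of the family. Appendix A discusses earlier work, and Appendix B contains the proofs.

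## 2 PRELIMINARY AND CHALLENGE

### 2.1 Fixed-rate policies and conditional scores

Let $G=(V,E)$ be a finite simple graph with $n\ge1$ vertices and $m$ edges, and put $M=n+m$. Vertex $v$ has rate $\lambda_v=e^{z_v}$. Write $\lambda(A)=\sum_{v\in A}\lambda_v$ for the *mass* of $A$, and $N[A]$ for its closed neighborhood. The sampler repeatedly picks an available vertex in proportion to its rate and deletes its closed neighborhood. It returns an order $Y=(y_1,\dots,y_L)$ of a maximal independent set $S$, with

$$\Pr(Y)=\prod_{j=1}^L\frac{\lambda_{y_j}}{\lambda(V\setminus N[\{y_1,\dots,y_{j-1}\}])},\qquad s(Y)=\nabla_z\log\Pr(Y).\tag{1}$$

Every permutation of $S$ has positive probability. A *record* is a function of $Y$ that determines $S$ and does not depend on the rates. If $q$ is the probability of the observed record, differentiating the finite sum gives

$$\nabla_z\log q=\mathbb E[s(Y)\mid\text{record}].\tag{2}$$

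We count real arithmetic operations, comparisons and index operations at unit cost. As in SOM, sampling and network evaluation are excluded. Section 3.4 treats bit complexity.

### 2.2 Two limits of the cyclic pair table

Put $g=2$ for even $L$ and $g=1$ for odd $L$. Cut $Y$ into consecutive *units* of $g$ vertices. The SOM record is the directed cycle of unordered units.

Two limits already appear on an edgeless graph. With generic rates, the denominators include $\Theta(L^2)$ distinct interval sums, so listing them takes quadratic time. With widely separated rates, almost all conditional probability lies on one rotation, and only the pair flips contribute. An improvement must avoid listing the denominators and should average over longer ranges.

## 3 METHOD

### 3.1 A cyclic family with larger blocks

Let the block size $k$ be a positive multiple of $g$. Let $C_0$ be the unit containing the least-labeled vertex of $S$. Continuing around the cycle, merge the other units into blocks $C_1,\dots,C_{K-1}$ of $k$ vertices each, except that the last may be smaller. Define the record

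$$\mathcal C_k(Y)=(C_0,\dots,C_{K-1}),\qquad K=1+\lceil (L-g)/k\rceil.$$

Write $q_k$ for its probability and $\bar s_k=\nabla_z\log q_k$ for its conditional score. Any $k>L$ gives the same record as $k=L$, so we assume $k\le L$.

The record $\mathcal C_k$ is a function of the SOM record, and the two are equivalent when $k=g$. The number of orders with a given record is

$$\frac Lg\prod_b|C_b|!\ \ge\ (k/e)^{L-k}.\tag{3}$$

A *column* consists of a nonempty block $C\subseteq S$ and an *owned set* $O$ with $C\subseteq O\subseteq N[C]$. Put $W=\lambda(O)$, and $\mu(A)=\lambda(O\setminus N[A])$ for $A\subseteq C$. The column's factor is an average over the orders $\pi$ of $C$:

$$F(x)=\frac1{|C|!}\sum_{\pi}\prod_{j=0}^{|C|-1}\frac1{x+\mu(\{\pi_1,\dots,\pi_j\})}.\tag{4}$$

All denominators are positive for $x\ge0$, because $S$ is independent.

Read block indices modulo $K$, and use slots $0,\dots,2K-1$. For $0\le r<K$ and $A\subseteq C_r$, the *configuration* $\Sigma_{r,A}$ places

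$$A,\ C_{r+1},\ \dots,\ C_{r+K-1},\ C_r\setminus A$$

in slots $r,\dots,r+K$. An empty block leaves its slot empty. Each vertex of $G$ is owned by the leftmost block whose closed neighborhood contains it. Call $(r,A)$ a *start* if $|A|$ is a positive multiple of $g$. With $x_b=\sum_{b'>b}W_{b'}$ computed in $\Sigma_{r,A}$, Appendix B.2 shows that

$$q_k=\Big(\prod_{v\in S}\lambda_v\Big)\Big(\prod_{b=0}^{K-1}|C_b|!\Big)\sum_{\text{starts }(r,A)}\binom{|C_r|}{|A|}^{-1}P_{r,A},\qquad P_{r,A}=\prod_{b\text{ occupied}}F_b(x_b).\tag{5}$$

### 3.2 Sharing products and all vertex derivatives

We keep the slots in a binary tree. A node whose mass is small relative to the mass on its right is evaluated by a short series. Every other node stores its product, which is refreshed only after a significant change. For exact evaluation, we instead treat a run of unchanged columns as one rational function and evaluate it at many starts together.

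**Theorem 3.1 (Cyclic probability and complete score without the table).** Let $G$ be any finite simple graph with positive rates, let $Y$ be an accepted order, and let $k$ be a block size.

**(a)** For $0<\varepsilon\le1$, a deterministic algorithm returns $\widetilde q$ and $\widetilde s$ with

$$|\log(\widetilde q/q_k)|\le\varepsilon,\qquad\|\widetilde s-\bar s_k\|_1\le\varepsilon,$$

using $O\big(k^24^kM\log^3(2M/\varepsilon)\big)$ operations and storage. The implied constant is absolute.

**(b)** For each fixed $k$, the value $q_k$ and all $n$ coordinates of $\bar s_k$ can be computed exactly in

$$O\big(M+K\sqrt M\,\log^3(2+K^2/M)\big)$$

operations and $O(M)$ storage.

For $k=g$, these are the quantities of Theorem 3.1 in Anonymous (2026). The bound in (b) is always $O(M+K^2)$, and it is $o(K^2)$ whenever $K^2/M\to\infty$.

### 3.3 How far the averaging range can grow

Following Anonymous (2026), put $s_S=\mathbb E[s\mid S]$ and measure the remaining order variation by

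$$\rho_k=\mathbb E\|\bar s_k-s_S\|_2^2\,\big/\,\mathbb E\|s-s_S\|_2^2.$$

**Proposition 3.2 (A pair–block separation).** Let $h\ge4$ be even, and let $L\ge h^2$ be a multiple of $h$. The edgeless graph on $L$ vertices has positive rates for which $\rho_2>1-2/h$ and $\rho_{h^2}<3/h$.

Blocks are only one way to enlarge the family. The next result covers every way, including families chosen with knowledge of the graph. Let $G_L$ consist of an independent set $S=\{1,\dots,L\}$ and, for each pair $i<i'$, a vertex $u_{ii'}$ adjacent only to $i$ and $i'$. Let $\mathcal F_L$ be any nonempty set of orders of $S$, with total probability $q$.

Call the sequence $(\mathcal F_L)$ *tractable* if, for positive rational rates, one can compute either $q$ to relative error $\varepsilon$ or $\nabla_z\log q$ to $\ell_1$ error $\varepsilon$, in bit time polynomial in the input length and $\log(1/\varepsilon)$. Polynomial advice is allowed.

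**Theorem 3.3 (The largest tractable families).** For every $c>0$, some tractable sequence has $|\mathcal F_L|\ge(c\log L)^L$ for all large $L$. If a tractable sequence satisfies $|\mathcal F_L|^{1/L}/\log L\to\infty$, then 3-SAT on $d$ variables has Boolean circuits of size $2^{o(d)}$, so the nonuniform exponential time hypothesis fails.

The first assertion uses $\mathcal C_k$ with $k=\Theta(\log L)$, which is tractable on every graph. The second concerns high-precision evaluation and does not exclude Monte Carlo averaging over larger families.

### 3.4 Training with the block score

Let a network with parameters $\theta$ produce $z$, with Jacobian $B_\theta$. Draw $N\ge2$ independent orders whose rewards $R_i\in[0,1]$ depend only on their sets. The leave-one-out estimator is

$$\widehat g_k=\frac1NB_\theta^{\mathsf T}\sum_ic_i\,\bar s_k(Y_i),\qquad c_i=R_i-\frac1{N-1}\sum_{j\ne i}R_j.\tag{6}$$

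**Proposition 3.4 (Unbiased gradients in near-linear time).** For every even $k$, the estimator $\widehat g_k$ is unbiased for the gradient of expected reward, and $\operatorname{Cov}(\widehat g_k)\preceq\operatorname{Cov}(\widehat g_{\rm SOM})$. There is also an exactly unbiased estimator $\widehat g$, whose expected cost per draw obeys the bound of Theorem 3.1(a), with

$$\operatorname{Cov}(\widehat g)\preceq\operatorname{Cov}(\widehat g_k)+\varepsilon^2B_\theta^{\mathsf T}B_\theta.$$

**Algorithm 1** The block score of one order

1. Form $\mathcal C_k(Y)$ and load $\Sigma_{0,C_0}$ into the tree of Appendix B.3.
2. For $r=0,\dots,K-1$:
   - For each start $(r,A)$, move to $\Sigma_{r,A}$, read $\widetilde P_{r,A}$ at the root, and undo the move.
   - If $r<K-1$, move to $\Sigma_{r,\emptyset}=\Sigma_{r+1,C_{r+1}}$.
3. Substitute the values $\widetilde P_{r,A}$ into (5) to obtain $\widetilde q$.
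4. Hold all comparison outcomes fixed and compute $\widetilde s=\nabla_z\log\widetilde q$ by reverse differentiation.

**Proposition 3.5 (Finite precision).** For positive integer rates of at most $\beta$ bits, the guarantees of Theorem 3.1(a) are attained in $4^kM\beta\cdot\operatorname{poly}(k,\log(2M/\varepsilon))$ bit operations.

For comparison, the certified bound for SOM charges $O(M+K^2)$ operations on integers whose length grows as $K\beta$.

## 4 COST COMPARISON

Table 1 compares the proved bounds when $L=\Theta(M)$, as holds on every bounded-degree graph. We report no experiments. Our constants and logarithmic factors are larger than SOM's, so its table may remain faster at moderate sizes.

Table 1: Asymptotic costs for even $L=\Theta(M)$ and fixed $\gamma>0$. Here $\widetilde O$ hides powers of $\log(M/\varepsilon)$.

| Method | Orders | Operations | Storage | Error |
|---|---|---|---|---|
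| SOM | $(L/2)2^{L/2}$ | $O(M^2)$ | $O(M^2)$ | $0$ |
| Theorem 3.1(b), $k=2$ | $(L/2)2^{L/2}$ | $O(M^{3/2}\log^3M)$ | $O(M)$ | $0$ |
| Theorem 3.1(a), $k=2$ | $(L/2)2^{L/2}$ | $O(M\log^3(M/\varepsilon))$ | $\widetilde O(M)$ | $\varepsilon$ |
| Theorem 3.1(a), $k=\Theta(\log\log M)$ | $(\Omega(\log\log M))^L$ | $\widetilde O(M)$ | $\widetilde O(M)$ | $\varepsilon$ |
| Theorem 3.1(a), $k=\gamma\log_2M+O(1)$ | $(\Omega(\log M))^L$ | $\widetilde O(M^{1+2\gamma})$ | $\widetilde O(M^{1+2\gamma})$ | $\varepsilon$ |

## 5 CONCLUSION

Cyclic order averaging does not require a quadratic table. Its probability and complete score can be approximated in near-linear time for arbitrary rates, or computed exactly in subquadratic time and linear space. Larger blocks never increase covariance relative to SOM. Under a standard hypothesis, logarithmic blocks reach the optimal growth rate for high-precision evaluation. We do not prove a graph-uniform bound on $\rho_k$, and we leave open whether exact evaluation is possible in near-linear time.

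## STATEMENT OF AI USE

An AI system developed and wrote this paper. The proofs have not been machine-checked.

## A RELATED WORK

### A.1 Averaging over orders

The closest work is SOM (Anonymous, 2026). The cyclic record, the lists of deleting blocks, the whole-batch conditioning argument and the harmonic score profile used below come from that paper. Kool et al. (2020) and Ma et al. (2021) sum Plackett–Luce probabilities over unordered blocks using one-dimensional integrals. In their models a choice removes only the chosen item, and there is no sum over rotations.

Ordered partitions into small blocks are known as bucket orders. Koivisto & Parviainen (2010) evaluate them by subset dynamic programming (Held & Karp, 1962), and Niinimäki et al. (2016) average over them in Bayesian structure learning. We use the same device within a block. Our contribution is to share the calculation across all starts, including those that split a block.

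### A.2 Fast summation and differentiation

Shifted multipole series are due to Greengard & Rokhlin (1987), and our traversal follows the tree-code principle of Barnes & Hut (1986). Huang et al. (2022) maintain kernel sums under insertions and deletions of individual points. Here one update moves a whole prefix of arguments, and their range is unbounded.

The exact algorithm combines fast multipoint evaluation with a partition in the spirit of Overmars & Yap (1991). Both algorithms use the theorem of Baur & Strassen (1983): all first partial derivatives of the output of a straight-line program can be computed with a constant-factor increase in its size. The correction in Proposition 3.4 is a one-level case of randomized debiasing (Rhee & Glynn, 2015).

### A.3 Families with many chains

Johnson et al. (2015) ask how many maximal chains a set system of given size can contain. Ameli et al. (2026), Dallant & Kozma (2026) and Andoni et al. (2026) connect this question to exponential space-time tradeoffs. Counting chains through their intermediate sets also appears in that line of work. Lemma B.4 restricts the VC dimension of each level, which lets Theorem 3.3 cover algorithms that never enumerate those sets. This dimension differs from the VC dimension of permutations studied by Cibulka & Kynčl (2011). Recovering counts by interpolation is a classical reduction technique (Valiant, 1979).

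## B PROOFS AND NUMERICAL GUARANTEES

### B.1 Records and conditional gradient estimation

Rotate an order by the unique multiple of $g$, modulo $L$, that brings the unit of its least vertex to the front. The order has record $(C_0,\dots,C_{K-1})$ exactly when the rotated order lists these blocks in turn. The rotation and the orders within blocks are free, which gives the count in (3). At least $(L-k)/k$ blocks have size $k$, and $k!\ge(k/e)^k$. This gives the inequality.

*Proof of Proposition 3.4.* The estimator (6) with raw scores is unbiased, because $\mathbb E[R_js(Y_i)]=0$ for $i\ne j$. The tuple of records $\mathcal C_k(Y_i)$ determines every $c_i$ and is a function of the tuple of SOM records. By independence, (2) and the tower property, $\widehat g_k$ is the conditional expectation of both the raw estimator and $\widehat g_{\rm SOM}$ given this tuple. Unbiasedness and the covariance ordering follow.

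For the second claim, compute $\widetilde s$ with tolerance $\varepsilon/M$. Draw an independent Bernoulli variable $\chi$ with mean $1/M$, and use

$$\widehat s=\widetilde s+M\chi\,(\bar s_k-\widetilde s).$$

The exact score is needed only when $\chi=1$. Evaluating and differentiating each of the at most $2^kK$ starts separately costs $O(k4^kKM)$ in total, by the subset recursion of Appendix B.2. The expected extra cost is therefore $O(k4^kK)$.

We have $\mathbb E[\widehat s\mid Y]=\bar s_k$, and $\|\widehat s-\bar s_k\|_1\le\varepsilon$ always. Since $|c_i|\le1$, using $\widehat s$ in (6) gives $\widehat g=\widehat g_k+B_\theta^{\mathsf T}e$, where $\mathbb E[e\mid Y_1,\dots,Y_N]=0$ and $\|e\|_2\le\varepsilon$. The cross covariance vanishes, and $ee^{\mathsf T}\preceq\varepsilon^2I$. ∎

### B.2 Factorization and movement between starts

Each order in the record lists $A,C_{r+1},\dots,C_{r+K-1},C_r\setminus A$ in turn for exactly one start $(r,A)$. Conversely, every order of this form belongs to the record.

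In $\Sigma_{r,A}$, suppose the blocks left of slot $b$ have been selected, together with a proper subset $A'$ of the block in slot $b$. The available vertices are $O_b\setminus N[A']$ and those owned by later slots. Their mass is $\mu_b(A')+x_b$. Summing (1) independently within each block proves (5).

A *replacement* changes the content of one slot $b$. It is *admissible* if either

- **(i)** all slots left of $b$ are empty, or
- **(ii)** the new owned set contains the old one, where an empty slot owns $\emptyset$.

**Lemma B.1 (Admissible moves).** For every $A\subseteq C_r$, at most $|N[C_r]|+1$ admissible replacements transform $\Sigma_{r,C_r}$ into $\Sigma_{r,A}$.

*Proof.* First give slot $r$ the block $A$ and the owned set $N[A]$. This has type (i). Only the vertices of $N[C_r]\setminus N[A]$ change owner. Such a vertex $v$ moves to the least $b>r$ with $v\in N[C_b]$. If $b=r+K$, then $v\in N[C_r\setminus A]$, as required. Each receiving slot takes one replacement of type (ii). ∎

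Since $S$ is independent, $\sum_r|N[C_r]|\le L+m$. Loading the first configuration takes $K$ replacements of type (ii). Thus Algorithm 1 makes $O(2^kM)$ replacements. At any moment, at most $2K+L+m\le3M$ of them have been made and not undone.

One neighborhood scan lists, for each vertex, the blocks that delete it and its neighbors in each block. These lists supply the receiving slots. Every column stores $\mu(A)$ and $\nu(A)=\lambda(O\cap N[A])$ for all $A\subseteq C$. Adding an owned vertex costs $O(k2^k)$, and slot $r$ is rebuilt from scratch. All these tables therefore cost $O(k4^kM)$ operations, and their entries are formed by additions alone.

Finally, $F(x)$ costs $O(k2^k)$ operations. Set $f(\emptyset)=1$ and

$$f(A)=\sum_{v\in A}\frac{f(A\setminus\{v\})}{x+\mu(A\setminus\{v\})}.\tag{7}$$

Then $F(x)=f(C)/|C|!$.

### B.3 The near-linear evaluator

Put $p=10+\lceil\log_2(M^4/\varepsilon)\rceil$. Build a complete binary tree on the slots, padded with empty slots. For a node $I$, viewed as an interval, define:

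- $n_I\le L$, its number of occupied slots;
- $\ell_I\le L$, its total block size;
- $W_I$, its total mass;
- $x_I$, the total mass to its right;
- $P_I=\prod_{b\in I}F_b(x_b)$.

Sums and products over $b\in I$ omit empty slots. Call $I$ *light* if $W_I\le x_I/(16k)$, and *heavy* otherwise. Empty nodes are light. The parent of a heavy node is heavy.

**Controlling derivatives.** We bound errors on a complex neighborhood of the input rates $\lambda^0$:

$$\mathbb D=\{\lambda\in\mathbb C^n:\ |\lambda_v-\lambda_v^0|<\lambda_v^0/(4k)\text{ for all }v\}.$$

All comparisons are decided at $\lambda^0$, so every computed number is a rational function of $\lambda$. A superscript $0$ denotes evaluation at $\lambda^0$. Every mass $w$ satisfies $|w-w^0|\le w^0/(4k)$ on $\mathbb D$.

Say that $\widetilde P$ is *$\tau$-close* to $P$ if $\widetilde P=Pe^{\xi}$ for a holomorphic $\xi$ on $\mathbb D$ with $|\xi|\le\tau$. This relation is symmetric, and its errors add under products and successive approximations.

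**The series of a node.** For the column in slot $b$, define

$$1+a_b(u)=\frac1{\ell_b!}\sum_\pi\prod_{j=0}^{\ell_b-1}\frac1{1-\nu_b(\{\pi_1,\dots,\pi_j\})u},\qquad H_b^+=\sum_{i\text{ odd}}\frac{a_b^i}{i},\qquad H_b^-=\sum_{i\ge2\text{ even}}\frac{a_b^i}{i}.$$

Thus $H_b^+-H_b^-=\log(1+a_b)$ and $H_b^++H_b^-=-\log(1-a_b)$. For $b\in I$, let $w_b$ be the mass of the slots of $I$ left of $b$, and put $u_b=u/(1-w_bu)$. Set

$$H_I^+(u)=\sum_{b\in I}\big[H_b^+(u_b)-\ell_b\log(1-w_bu)\big],\qquad H_I^-(u)=\sum_{b\in I}H_b^-(u_b).\tag{8}$$

The Taylor coefficients of $H_I^\pm$ are polynomials in $\lambda$ with nonnegative coefficients. Each node stores their values through degree $p$, along with $\ell_I$ and $W_I$.

At a leaf, the recursion (7), applied to truncated series, gives $a_b$ in $O(k2^kp)$ operations. Indeed, division by $1-\nu u$ is the coefficient recurrence $c'_j=c_j+\nu c'_{j-1}$. The identities

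$$(H_b^+)'=a_b'+a_b\,(H_b^-)',\qquad(H_b^-)'=a_b\,(H_b^+)'$$

then give $H_b^\pm$ in $O(p^2)$ operations.

If $I$ has left child $1$ and right child $2$, put $u'=u/(1-W_1u)$. The identity $1-(W_1+w)u=(1-W_1u)(1-wu')$ yields

$$H_I^+(u)=H_1^+(u)+H_2^+(u')-\ell_2\log(1-W_1u),\qquad H_I^-(u)=H_1^-(u)+H_2^-(u').\tag{9}$$

For $1\le i\le j$, the coefficient of $u^j$ in $(u')^i$ is $\binom{j-1}{i-1}W_1^{j-i}$. Hence (9) gives the parent's stored coefficients exactly in $O(p^2)$ operations.

**Lemma B.2 (Light nodes).** If $I$ is light, a value $3n_I2^{-p}$-close to $P_I$ can be computed from $x_I$ and the stored data in $O(p)$ operations.

*Proof.* For empty $I$, return $1$. Otherwise, first take positive rates and $0\le W_Iu\le1/(4k)$. Every $\nu$ in column $b$ satisfies

$$\nu u_b\le\frac{(W_I-w_b)u}{1-w_bu}\le W_Iu.$$

Since $(1-1/(4k))^{-k}\le4/3$, we get $a_b(u_b)\le1/3$ and

$$H_I^+(u)+H_I^-(u)\le n_I\big(\log\tfrac32+\log\tfrac43\big)\le n_I.\tag{10}$$

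Now let $\lambda\in\mathbb D$ and $Z=x_I+W_I$. Lightness gives

$$\Big(1+\frac1{4k}\Big)W_I^0\cdot\frac2{|Z|}\le\frac53\cdot\frac2{16k}\le\frac1{4k}.$$

Apply (10) at the rates $(1+1/(4k))\lambda^0$ and at $u=2/|Z|$. By nonnegativity, the coefficients $h_j^\pm(\lambda)$ of $H_I^\pm$ satisfy

$$\sum_j(|h_j^+|+|h_j^-|)(2/|Z|)^j\le n_I.$$

Both series therefore converge uniformly on $\mathbb D$ at $u=1/Z$. Their degree-$p$ truncations $y^\pm$ satisfy $|y^\pm|\le n_I$, and the two omitted tails total at most $n_I2^{-p}$.

At $u=1/Z$ we have $u_b=1/(x_b+W_b)$ and $F_b(x_b)=u_b^{\ell_b}(1+a_b(u_b))$. Hence

$$P_I=Z^{-\ell_I}\exp\big(H_I^+(1/Z)-H_I^-(1/Z)\big).$$

This holds for real $\lambda\in\mathbb D$, and then on all of $\mathbb D$ by the identity theorem.

Return $Z^{-\ell_I}E(y^+)/E(y^-)$, where $E(y)=(1+y/4^p)^{4^p}$. Horner's rule and repeated squaring use $O(p)$ operations. Since $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$, each use of $E$ adds logarithmic error at most $n_I^2/4^p\le n_I2^{-p}$. ∎

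**Updating the tree.** Every heavy node also stores a value $\widetilde P_I$. After a replacement at slot $b$, recompute the masses, sizes and series on the path from $b$ to the root. Let $w$ be the added mass for type (ii), and let $w=0$ otherwise. Call $I$ *marked* if $b\in I$, or if $I$ lies left of $b$ and $x_I<2^pw$ in the new configuration.

Evaluate the root by the following recursion, accumulating $x_I$ on the way down.

1. A light node returns the value of Lemma B.2.
2. An unmarked heavy node returns its stored value.
3. A marked heavy node computes a new value, stores it and returns it. A leaf uses (7). An internal node multiplies the values returned by its children.

**Lemma B.3 (Cost and accuracy of a replacement).** Given the new column's tables, an admissible replacement costs $O(k^22^kp+kp^3)$ operations. After $t$ admissible replacements from the empty configuration, the value stored at each heavy node $I$ is $n_I(3+16kt)2^{-p}$-close to $P_I$.

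*Proof.* *Cost.* Fix a level of the tree. One node on it contains $b$. The other marked nodes lie left of $b$ and satisfy $w\le x_I<2^pw$. If $I$ is heavy and $I'$ lies to its left, then

$$x_{I'}\ge x_I+W_I>\Big(1+\frac1{16k}\Big)x_I.$$

The level therefore has $O(kp)$ marked heavy nodes. There are $O(p)$ levels, so the recursion visits $O(kp^2)$ nodes. Each costs $O(p)$, except for $O(kp)$ leaves that cost $O(k2^k)$ each. Updating the series costs $O(k2^kp+p^3)$.

*Accuracy.* We use induction on $t$. Let $I$ be heavy and unmarked. If it lies right of $b$, then $W_I$, $x_I$ and $P_I$ are unchanged, and the claim persists.

Otherwise $I$ is a nonempty node left of $b$, so the replacement has type (ii). Its mass is unchanged and $x_I$ has increased by $w$. Thus $I$ was already heavy, and its stored value obeys the induction hypothesis. We bound the change in each of its factors $F$.

Every new denominator $D$ in (4) replaces $D-w$. Since $I$ is unmarked, $w^0\le2^{-p}D^0$, so $|w/D|\le2^{1-p}$ on $\mathbb D$. Each old summand of (4) thus differs from the new one by relative error at most

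$$(1-2^{1-p})^{-k}-1\le4k2^{-p}.$$

Each new summand is within relative error $(1-1/(4k))^{-k}-1\le1/3$ of its positive value at $\lambda^0$. The sum of their absolute values is therefore at most twice the absolute value of their sum. It follows that

$$|F_{\rm old}/F_{\rm new}-1|\le8k2^{-p}\le\tfrac12.$$

Taking the principal logarithm shows that the two factors are $16k2^{-p}$-close. This proves the claim for unmarked heavy nodes.

The parent of a marked heavy node is marked and heavy. Indeed, it either contains $b$, or lies left of $b$ with no larger value of $x$. The recursion therefore reaches every marked heavy node. For these nodes the claim follows by induction on height: leaves are exact, light children obey Lemma B.2, and $n_I$ is additive over children. ∎

*Proof of Theorem 3.1(a).* Undo a move by restoring the overwritten memory cells. By Appendix B.2 and Lemma B.3, computing $\widetilde q$ takes

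$$O\big(2^kM(k^22^kp+kp^3)\big)=O(k^24^kMp^3)$$

operations. The arithmetic performed forms a straight-line program. Reverse differentiation gives $\widetilde s$ within the same bound on time and storage.

At every start the root is heavy, and $t\le3M$. Hence $\widetilde P_{r,A}=P_{r,A}e^{\xi_{r,A}}$ on $\mathbb D$, where

$$|\xi_{r,A}|\le\tau:=L(3+48kM)2^{-p}\le\frac{\varepsilon}{20M}.$$

All terms of (5) are positive at $\lambda^0$, so $|\log(\widetilde q/q_k)|\le\tau$.

For a sign vector $\sigma$, apply Cauchy's estimate to $\zeta\mapsto\xi_{r,A}\big((\lambda_v^0(1+\zeta\sigma_v))_v\big)$ on $|\zeta|<1/(4k)$. Maximizing over $\sigma$ gives $\|\nabla_z\xi_{r,A}\|_1\le4k\tau$ at $\lambda^0$. Also $\|\nabla_z\log P_{r,A}\|_1=L$, because $P_{r,A}$ is homogeneous of degree $-L$ and nonincreasing in each rate.

Let $\omega$ and $\widetilde\omega$ be the normalized weights of the starts in $q_k$ and $\widetilde q$. Their ratios lie in $[e^{-2\tau},e^{2\tau}]$, and

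$$\widetilde s-\bar s_k=\sum\widetilde\omega_{r,A}\nabla_z\xi_{r,A}+\sum(\widetilde\omega_{r,A}-\omega_{r,A})\nabla_z\log P_{r,A}.$$

Therefore $\|\widetilde s-\bar s_k\|_1\le4k\tau+L(e^{2\tau}-1)\le8M\tau\le\varepsilon/2$. ∎

### B.4 The exact evaluator

We use two standard results (von zur Gathen & Gerhard, 2013, Chapters 8–10). For $\Delta\ge2$, one can multiply $\Delta$ polynomials of bounded degree, and evaluate a polynomial of degree $O(\Delta)$ at any $\Delta$ points, by straight-line programs of size $O(\Delta\log^3\Delta)$. These programs divide only by constants.

*Proof of Theorem 3.1(b).* List the $O(K)$ starts as rows, in order of $r$. By Appendix B.2, the slots change $O(M)$ times in total along this list. Call each resulting column a *version*. The masses $\mu(A)$ of all versions, including $W=\mu(\emptyset)$, are computed from $\lambda$ by $O(M)$ additions. We store them and first treat them as independent variables.

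Put $\Delta=2+\lfloor K/\sqrt M\rfloor$, and cut the rows into strips of height $\Delta$, the last possibly shorter. Within a strip, make each slot that changes a separate *piece*. Cut the remaining runs of slots into pieces of length $\Delta$, with at most one shorter piece per run. A strip with $c$ changing slots has $O(1+c+K/\Delta)$ pieces. The total number of pieces is

$$O\big(M+(1+K/\Delta)^2\big)=O(M).$$

*Values.* Process a strip from right to left, maintaining for each row $i$ the mass $x_i$ to the right of the current piece. A changing slot is evaluated row by row in $O(\Delta)$ operations. An unchanged piece $I$ contributes $P_I(x_i)$, where

$$P_I(x)=\prod_{b\in I}F_b\Big(x+\sum_{b'\in I,\ b'>b}W_{b'}\Big).$$

Each $F_b(x)$ is a ratio of polynomials of degree less than $2^k$, with denominator $\prod_{A\subsetneq C}(x+\mu_b(A))$ over proper subsets of its block $C$. This denominator is positive for $x\ge0$. Multiply the shifted numerators and denominators, evaluate both products at all $x_i$, and divide. This costs $O(\Delta\log^3\Delta)$. Accumulating over pieces gives every row product $P_i$, then $q_k$ and the normalized weights $\omega_i$.

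*Derivatives.* By (5), $\bar s_k=\mathbf 1_S+\sum_i\omega_i\nabla_z\log P_i$. Make a second pass through each strip from left to right. Recover $x_i$ by subtracting piece masses from $\lambda(V)$. Maintain

$$\gamma_i=\omega_i\sum_{I\text{ already passed}}\partial_x\log P_I,$$

with each term evaluated at that piece's argument in row $i$.

Reverse-differentiate the current piece with output weights $\omega_i/P_I(x_i)$. This gives the increments of all $\gamma_i$ and the piece's own contribution to the derivatives of its version masses. The mass $W$ of a version also enters the arguments of the pieces to its left. Account for this by adding $\sum_i\gamma_i$, taken before the increments and over the strip's rows in which the version is present. For an unchanged piece this is one common sum. Finally, reverse the $O(M)$ additions that produced the version masses, and multiply coordinate $v$ by $\lambda_v$.

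Both passes cost $O(M\Delta\log^3\Delta)$, which is the stated bound. Only one piece's program is stored at a time. Since $\Delta=O(\sqrt M)$, total storage is $O(M)$. ∎

### B.5 Order variation that pairs retain

*Proof of Proposition 3.2.* Split the vertices into $L/h$ groups of size $h$, give group $j$ the rate $\Lambda^{-j}$, and let $\Lambda\to\infty$. Here $S=V$, so $s_S=0$. Scores are bounded and there are finitely many orders, so the variances converge to those of the limiting law.

Under that law, the groups appear in turn, each in uniform order. The vertex in position $i$ of its group has score

$$\phi(i)=1-\sum_{j=0}^{i-1}\frac1{h-j}.$$

Direct summation gives $\sum_i\phi(i)=0$ and $v_h:=\sum_i\phi(i)^2=h-\sum_{j=1}^h1/j$; see Eq. (24) of Anonymous (2026). Note that $v_h\ge h/3$ for $h\ge4$.

Given the pair record, only the unrotated orders have positive limiting probability. Conditioning thus averages each pair. The variation removed from a group is

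$$\sum_{i\text{ odd}}\frac{(\phi(i)-\phi(i+1))^2}{2}=\sum_{i\text{ odd}}\frac1{2(h-i)^2}\le\frac{\pi^2}{16}.$$

Hence $\lim\rho_2\ge1-3\pi^2/(16h)>1-2/h$.

Now take $k=h^2$. If a group lies within one block, permuting its vertices within that block preserves the record and the order probability. Its conditional scores are then equal, and in the limit they sum to zero, so they vanish. At most $K<3L/k$ groups contain a block boundary. By Jensen's inequality each contributes at most $v_h$. Hence $\lim\rho_k\le Kh/L<3/h$. Both strict inequalities hold for all sufficiently large finite $\Lambda$. ∎

### B.6 A limit on tractable families

Let $R_j(Y)$ be the set of the last $j$ vertices of $Y$, and put $\mathcal R_j=\{R_j(Y):Y\in\mathcal F\}$. A set system *shatters* $D$ if its intersections with $D$ include every subset of $D$. Its VC dimension is the largest size of a shattered set. The Sauer–Shelah lemma implies that a system of VC dimension at most $d$ on at most $\ell$ points has at most $(e\ell/d)^d$ members, for $\ell\ge d\ge1$ (Sauer, 1972; Shelah, 1972).

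**Lemma B.4 (Large families shatter at one level).** If every $\mathcal R_j$ has VC dimension at most $d$, where $d\ge1$, then $|\mathcal F|\le(16e^2d)^L$.

*Proof.* The sets $R_0=\emptyset$ and $R_L=S$ are known. Reveal an order in stages, with $i$ decreasing to $0$. Stage $i$ reveals $R_j$ for the odd multiples $j<L$ of $2^id$. There are at most $L/(2^id)$ such indices. Each $R_j$ lies between two known sets that differ in at most $2^{i+1}d$ points, so it has at most $(e2^{i+1})^d$ possibilities. All stages together allow at most

$$\prod_{i\ge0}(e2^{i+1})^{L/2^i}=(16e^2)^L$$

outcomes. It remains to order consecutive blocks of size at most $d$, which allows at most $d^L$ choices. ∎

**Lemma B.5 (Reading one level).** Suppose $(\mathcal F_L)$ is tractable and, for a given $L$, some $\mathcal R_{j_*}$ shatters a set $D$ of size $d\ge1$. Then Independent Set on $d$-vertex graphs has circuits of size at most a fixed polynomial in $L$.

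*Proof.* Hardwire $D$, $j_*$ and $f=|\mathcal F_L|$. Given a graph $H$ on $D$, let $e_H$ count induced edges and put

$$Q(R)=|R\cap D|+(d+1)\,e_H(R\cap D)\in\{0,\dots,T\},\qquad T=L^3.$$

For $a\le d$, shattering implies that $H$ has an independent set of size $a$ exactly when $Q(R_{j_*}(Y))=a$ for some $Y\in\mathcal F_L$. By Vandermonde inversion, it suffices to compute the moments

$$m_t=\sum_{Y\in\mathcal F_L}Q(R_{j_*}(Y))^t,\qquad0\le t\le T.$$

*Encoding the moments.* For a positive integer $\alpha$, put $Z_j=j(\alpha+j-1)$, $\Lambda=\prod_{j=1}^LZ_j$ and $\eta=f\Lambda y$. Give $G_L$ the rates

$$\lambda_i=\alpha-\eta\,\mathbf 1_{\{i\in D\}},\qquad\lambda_{u_{ii'}}=2-\eta(d+1)\,\mathbf 1_{\{ii'\in E(H)\}}.$$

When the unselected part of $S$ is $R_j$, the available mass is $Z_j-\eta Q(R_j)$. Expanding (1) in geometric series gives

$$\Psi(y):=\frac{\Lambda q}{f\prod_{i\in S}\lambda_i}=1+\sum_{t\ge1}f^{t-1}\Pi_t(\alpha)y^t,\qquad\Pi_t(\alpha)=\sum_{Y\in\mathcal F_L}\ \sum_{t_1+\dots+t_L=t}\ \prod_{j=1}^LQ(R_j)^{t_j}Z_j^{\,t-t_j}.$$

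Here $\Pi_t$ is an integer polynomial in $\alpha$ of degree at most $Lt$. At $\alpha=1-j_*$, the factor $Z_{j_*}$ vanishes and no other $Z_j$ does. Only $t_{j_*}=t$ survives, so

$$\Pi_t(1-j_*)=m_t\prod_{j\ne j_*}\big(j(j-j_*)\big)^t.$$

By interpolation, it is enough to find the coefficients of $\Psi$ through degree $T$ for $\alpha=1,\dots,LT+1$.

*Extracting coefficients.* Put $\Gamma=f\Lambda LT$. The coefficient of $y^t$ in $\Psi$ is an integer between $0$ and $\Gamma^t$. The series $y\Psi'/\Psi$ also has integer coefficients. It is majorized by $\Gamma y/((1-\Gamma y)(1-2\Gamma y))$, so its coefficient of $y^t$ has absolute value at most $(2\Gamma)^t$.

Set $X=16(2\Gamma)^{T+1}$ and $y=1/X$. Then $\eta(d+1)\le1/16$, so all rates are positive rationals of polynomial length. An evaluator for $q$ approximates $\Psi(y)\le2$. An evaluator for $\bar s=\nabla_z\log q$ approximates

$$\frac{y\Psi'(y)}{\Psi(y)}=\sum_v(\bar s_v-\mathbf 1_{\{v\in S\}})\,y\,\partial_y\log\lambda_v,$$

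whose known multipliers have absolute value at most $1$. In either case, polynomially many bits of precision give the series value within $X^{-T}/4$.

Recover its coefficients successively. For $t\le T$, subtract the known lower terms and multiply by $X^t$. The higher terms contribute at most $2(2\Gamma)^{t+1}/X\le1/8$, and the evaluation error contributes at most $1/4$. Rounding gives the coefficient of $y^t$. In the score case, the identity $y\Psi'=\Psi\cdot(y\Psi'/\Psi)$ then determines the coefficients of $\Psi$ recursively. All numbers used have polynomial length. ∎

*Proof of Theorem 3.3.* For the first assertion, take a class of $\mathcal C_k$ with $k=2\lceil ec\log L\rceil$. Equation (3) gives its size. After clearing denominators, Proposition 3.5 gives tractability.

For the second, Lemma B.4 shows that some level shatters a set of size $\omega(\log L)$. Subsets of shattered sets are shattered. For each fixed $\delta>0$ and all large $d$, we can therefore apply Lemma B.5 with $L=\lceil2^{\delta d}\rceil$. Hence Independent Set on $d$ vertices has circuits of size $2^{o(d)}$.

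The sparsification lemma (Impagliazzo et al., 2001) states that, for every $\delta>0$, a 3-CNF on $d$ variables can be rewritten in time $2^{\delta d}\operatorname{poly}(d)$ as a disjunction of at most $2^{\delta d}$ 3-CNFs with $O_\delta(d)$ clauses each. The usual reduction to Independent Set uses at most three vertices per clause. Thus 3-SAT has circuits of size $2^{\delta d+o(d)}$ for every $\delta>0$. ∎

### B.7 Rounding and bit complexity

*Proof of Proposition 3.5.* Keep exact integer copies of all masses, so that every comparison agrees with the exact-arithmetic run. Perform the remaining arithmetic in floating point, with logarithmic rounding error at most $\delta$ per operation or input.

The program for $\widetilde q$ uses only addition, multiplication and division of nonnegative numbers. Discard its identically zero gates. Its size, including inputs and constants, is $J\le2^{O(k+p)}$.

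Every path contains at most $D=O(k+p)$ multiplications and divisions, for the following reasons.

- Masses use none, and (7) uses $O(k)$.
- The leaf series use $O(1)$ for each increase of the coefficient index.
- Powers of a mass use $O(p)$, after which (9) uses $O(1)$ per level.
- Lemma B.2 uses $O(p)$, and stored products use one per level.
- The prefactor in (5) is computed by a balanced product.

Addition preserves the larger logarithmic error of its operands, while multiplication and division add their errors. By induction, every gate has logarithmic error at most $2^DJ\delta$.

Run the reverse pass on logarithmic derivatives. The edge weights are $\pm1$ at multiplications and divisions. At an addition $a+b$ they are $a/(a+b)$ and $b/(a+b)$. Each coordinate of $\widetilde s$ is a sum over paths of products of these weights, and the total absolute weight of all paths is at most $2^D$.

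One path involves at most $J$ perturbed weights and $O(J)$ roundings. Its relative error is therefore $O(2^DJ^2\delta)$, once this quantity is small. The total $\ell_1$ rounding error is $O(4^DJ^2\delta)$. Mantissas of $O(k+p)$ bits make this error and the error in $\log\widetilde q$ at most $\varepsilon/2$. Appendix B.3 uses at most the other half of the tolerance.

Exponents need $O(k+p+\log\beta)$ bits, and exact masses need $O(\beta+\log M)$ bits. Each operation therefore costs $\beta\cdot\operatorname{poly}(k,p)$ bit operations, which proves the bound. ∎
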